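\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Path Following for All Time in Large Multi-Agent Systems With Constant Heterogeneous Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unit-speed planar agents under the all-to-all Kuramoto steering law, where each agent has its own constant gain of either sign. Such gains are known to select the final direction of the group. We show that they can select its whole path. Fix $\bar v<1$ and an arc of directions. Suppose that the initial headings are sufficiently dense in the arc, and either lie in an open half circle or avoid a null set. Then, for every path of speed at most $\bar v$ that starts at the centroid, and every tolerance, some constant gains keep the centroid within that tolerance of the path for all $t\ge0$. The number of agents needed depends on neither the path nor the tolerance, but one gain has to be tuned exactly. We also prove a robust result, for which the required density depends on the task. For an open set of gains, the heading of the group reproduces forever, with a small error per unit time, the output of any prescribed smooth system with a trapping region, provided that this output starts in the arc. The results are existence theorems, and the number of agents is not estimated.
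\end{abstract}

\section{Introduction}
Vehicles that move at a common speed can agree on a direction if each one turns toward the mean velocity of the group. This rule is the Kuramoto model with identical frequencies, and it is the basis of the steering laws of \cite{SPL}. Jain and Ghose \cite{JG} gave each agent its own constant gain. For initial headings in an open half circle, they showed that attracting gains can synchronize the group in any direction strictly between the extreme headings. For two agents, they showed that a gain of the opposite sign makes every direction reachable. For more agents with gains of both signs, they reported a simulation and left the analysis open.

The aim in \cite{JG} is to send a formation toward an area of interest by the choice of gains alone, with no external reference. This raises the question of how much of the motion the gains can dictate. We give two answers. Both assume that the initial headings are sufficiently dense in some arc, and that they lie in an open half circle or avoid a null set.

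First, the constant direction of \cite{JG} can be replaced by the output of an arbitrary smooth system with a trapping region, starting in that arc (Theorem~\ref{thm:heading}). The group reproduces this output forever, with a small error per unit time, and small errors in the gains are tolerated. For example, it can repeat any closed route, with each lap close to a translate of the route.

Second, the centroid can be kept arbitrarily close, uniformly on $[0,\infty)$, to any path of speed at most $\bar v<1$ that starts at its initial position (Theorem~\ref{thm:path}). One finite group with one initial condition serves for all paths and all tolerances. Only one gain and a common scale factor are adjusted. Since the centroid cannot move faster than $1$, the range of speeds is optimal up to its endpoint.

With equal gains, the model reduces to three dimensions \cite{WS}. With one gain value of each sign, it is the conformist--contrarian model of Hong and Strogatz \cite{HS}, who found stationary states and traveling waves. Chaos has been found for two populations with phase lags \cite{BPM}. Arbitrary dynamics can be realized in competitive and Lotka--Volterra systems \cite{Smale,KV}, and approximated by neural networks \cite{Beiran,LRM}, but there the interactions are free to be designed. Here every agent sees the same unweighted mean and has one scalar parameter. The closest analogue of our second theorem is the equation of Bournez and Pouly \cite{BP}, whose solutions approximate all continuous functions on the line. That equation was constructed for the purpose.

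The proofs borrow several ideas. Realizing a vector field by slow--fast reduction follows the approach of \cite{KV}. Using different frequencies to create separate links through one shared signal is an idea of \cite{HI}, and designing many Hopf modes through a transfer function appears in \cite{HPRO}. Encoding instructions in a chaotic orbit is the idea of \cite{HGO}, and the cone argument that we use for it is standard \cite{KH}.

Section II formulates the problem. Section III shows that the agents can emulate a given dynamical system. Sections IV and V deduce the two theorems, Section VI treats bounded turn rates, and Section VII concludes.

\section{System Description and Problem Formulation}
\subsection{System Model}
Agent $k$ has position $r_k\in\mathbb C$, heading $\theta_k$ and constant gain $K_k\ne0$. With the sign convention of \cite{JG},
\begin{equation}\label{model}
\dot r_k=e^{i\theta_k},\qquad
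\dot\theta_k=-\frac{K_k}{N}\sum_{j=1}^N\sin(\theta_j-\theta_k)=-K_k\im(p_\theta e^{-i\theta_k}),
\end{equation}
where $p_\theta=N^{-1}\sum_j e^{i\theta_j}$. The centroid $r_c=N^{-1}\sum_k r_k$ satisfies $\dot r_c=p_\theta$. An agent is a \emph{conformist} if $K_k<0$ and a \emph{contrarian} if $K_k>0$.

\subsection{Notations}
Put $\vartheta_k=\theta_k$ for a conformist and $\vartheta_k=\theta_k-\pi$ for a contrarian. Then $\dot\vartheta_k=|K_k|\im(p_\theta e^{-i\vartheta_k})$. Distances between angles are taken modulo $2\pi$. A solution of the variational equation along a solution $y(t)$ is written $dy(t)$. The divided difference $G[\lambda_0,\dots,\lambda_3]$ is the sum of the residues of $G(\lambda)/\prod_j(\lambda-\lambda_j)$ at the nodes $\lambda_j$, which may be repeated.

\subsection{Background}
As observed in \cite{JG}, $\sum_k\dot\theta_k/K_k=0$. Suppose that $\sum_k1/K_k\neq0$ and that all $\vartheta_k$ stay close to $\vartheta_1$. Taking the small representatives of their differences, we get
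\begin{equation}\label{output}
\vartheta_1=\theta_c+H,\qquad H=-\Big(\sum_k\frac{\vartheta_k-\vartheta_1}{K_k}\Big)\Big/\sum_k\frac1{K_k},
\end{equation}
where $\theta_c$ is constant in time. Thus the heading is determined by $\theta_c$ and the relative headings. The next theorem explains why our construction contains agents that fly against the group.

\begin{thm}
All headings in \eqref{model} converge if (i) all gains have the same sign, or (ii) $\sum_k1/K_k\ne0$ and $\limsup_{t\to\infty}\max_{j,k}|\theta_j-\theta_k|<\pi/2$.
\end{thm}
\begin{proof}
We have $\dot\theta_k=K_k\,\partial V/\partial\theta_k$ with $V=N(1-|p_\theta|^2)/2$. In case (i) this is an analytic gradient flow, so every orbit converges \cite{Loj}. In case (ii), for large $t$,
\[
\ddot V=\frac2N\sum_{j<k}\cos(\theta_j-\theta_k)(\dot\theta_j-\dot\theta_k)^2\ge0 .
\]
By LaSalle's principle applied to $\dot V$, all $\dot\theta_k$ are equal on the limit set. They vanish there because $\sum\dot\theta_k/K_k=0$. An equilibrium in an open half circle is synchronized, so the differences tend to zero. The conservation law then gives convergence.
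\end{proof}

We use two classical facts \cite[Chs.~10 and 11]{Khalil}. Both hold uniformly over compact sets of initial states whose limiting solutions exist on $[0,T]$.

\emph{Averaging.} Let $f$ be smooth and periodic in its first argument. As $\nu\to0$ and $\sup|e|\to0$, solutions of $\dot y=f(t/\nu,y)+e(t)$ converge uniformly on $[0,T]$ to those of the averaged equation.

\emph{Tikhonov's theorem.} Consider the smooth system $\dot y=f(y,v,\nu)$, $\nu\dot v=g(y,v,\nu)$. Let $v^*(y)$ be a root of $g(y,\cdot,0)$ at which $\partial_vg$ is Hurwitz, and let $|v(0)-v^*(y(0))|\le r$ with $r$ small. As $\nu\to0$, $y$ converges uniformly on $[0,T]$ to the solution of $\dot y=f(y,v^*(y),0)$. Moreover, $v-v^*(y)$ is $O(r)$ on $[0,T]$ and tends to zero at each $t>0$. The variational system has the same form, with a block triangular fast Jacobian. Hence the convergence at each $t>0$ also holds for first derivatives in the initial state and in parameters.

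\subsection{Problem Description}
Given the initial headings, we ask which headings and centroid paths can be obtained on $[0,\infty)$ by choosing the gains.

\begin{defn}
A \emph{program} $(X,B,h)$ consists of a smooth vector field $X$ on $\mathbb R^d$, with flow $\Phi_t$, a compact smooth domain $B$ on whose boundary $X$ points strictly inward, and a smooth function $h:\mathbb R^d\to\mathbb R$. An \emph{$\eps$-solution} is a continuous curve $x(t)$ such that $x(n)\in B$ and $|x(n+t)-\Phi_t(x(n))|<\eps$ for all integers $n\ge0$ and all $t\in[0,1]$.
\end{defn}

\begin{defn}
The initial headings are \emph{$\eta$-dense} in an open arc $\mathcal I$ if every subarc of length $\eta$ contains one of them. They are \emph{regular} if the following holds. Freeze any group of agents whose initial velocities have sum $S\neq0$, and let the others evolve by
\begin{equation}\label{frozen}
\frac{d\theta_f}{d\tau}=\im(Ze^{-i\theta_f}),\qquad Z=S+\sum_{f}e^{i\theta_f}.
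\end{equation}
Then every $\theta_f$ tends to $\arg S$.
\end{defn}

\begin{lem}
Headings in an open half circle are regular. So is almost every point of $\mathbb T^N$.
\end{lem}
\begin{proof}
System \eqref{frozen} is the gradient flow of $|Z|^2/2$, so every orbit converges \cite{Loj}. In an open half circle, the smallest arc containing $\arg S$ and all $\theta_f$ cannot grow. The only equilibrium in that arc is $\theta_f\equiv\arg S$.

At every other equilibrium on the torus, the Hessian has a positive eigenvalue. Indeed, its diagonal entry $1-\re(\bar Ze^{i\theta_f})$ is positive if $Z=0$ or if $e^{i\theta_f}$ is opposite to $Z$. In the remaining case all $e^{i\theta_f}$ equal $-S/|S|$, and rotating them together gives a positive second derivative. Orbits converging to these equilibria eventually lie in one of countably many local center-stable manifolds of positive codimension \cite{Shub}. They therefore form a null set, and Fubini's theorem completes the proof.
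\end{proof}

The first case is the acute cone hypothesis of \cite{JG}.

\section{Emulation of a Program by the Agents}
Fix a program and a small $\eps>0$. We pass from the program to \eqref{model} through a chain of systems. The parameters of each step are fixed before the next step begins.

\begin{defn}
A smooth system with output $H$ \emph{emulates} the program if an open part of its state space has coordinates $y=(x,u)$ with the following property. There are a product $U$ of closed balls and circles, and a norm $\|dy\|=|dx|+\|du\|$, such that solutions starting in the \emph{trap} $D=B\times U$ stay in the coordinate domain for $0\le t\le1$, and
\begin{itemize}
\item[(E1)] $y(1)\in\intr D$;
\item[(E2)] $|x(t)-\Phi_t(x(0))|<\eps$ and $|H(y(t))-h(x(t))|<\eps$ (modulo $2\pi$) for $0\le t\le1$;
\item[(E3)] $|dx(1)-D\Phi_1\,dx(0)|<\eps\|dy(0)\|$ and $\|du(1)\|<\|du(0)\|+\eps\|dy(0)\|$ whenever $dy(0)\ne0$.
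\end{itemize}
Constant parameters may be included in $u$. They are exempt from the interior requirement in (E1).
\end{defn}

By (E1), these estimates can be iterated for all time. In particular, $x(t)$ is an $\eps$-solution.

\begin{lem}\label{lem:ext}
Let a system with time-one map $F$ emulate the program. Consider systems in variables $(y,u')$ that depend on $\nu$, and a product $U'$ of closed balls and circles. Assume the following as $\nu\to0$, uniformly for initial states in $D\times U'$.
\begin{itemize}
\item[(a)] Solutions stay in the coordinate domain, and $x(t)$ and the output converge on $[0,1]$ to those of the original system. Also $y(1)\to F(y(0))$ and $u'(1)\in\intr U'$.
\item[(b)] $dy(1)=DF\,dy(0)+o(1)(\|dy(0)\|+\|du'(0)\|)$ and $\|du'(1)\|\le C\|dy(0)\|+(1+o(1))\|du'(0)\|$.
\end{itemize}
Then, for small $\nu$, the new system emulates the program with trap $D\times U'$.
\end{lem}
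\begin{proof}
Conditions (E1) and (E2) follow by compactness. Also by compactness, (E3) holds for the original system with some $\eps'<\eps$. Give $(du,du')$ the norm $\|du\|+c\|du'\|$, where $0<cC<\eps-\eps'$. Then (b) gives (E3) for small $\nu$.
\end{proof}

The lemma covers $C^1$-small perturbations, with no new variables. It covers Tikhonov's theorem, with $u'=v-v^*(y)$. It also allows us to adjoin parameters, written as $K=K^*+\nu u'$ with $\dot u'=0$.

\subsection{A Network of Amplitudes}
Let $\chi(w)=\sqrt w\,(1-5w^2)/(1-w)$, restricted to a small interval about $1/5$. It is invertible there, since $\chi'/\chi=5/4$ at $1/5$.

\begin{lem}\label{lem:amp}
The program is emulated by a system with output $\psi$, variables $w_0,\dots,w_m>0$ and real coefficients, of the form
\begin{equation}\label{amp}
\dot w_j=2w_j\Big(\hat\mu_j+\hat\sigma_jw_j+\sum_{l\ge1,\ l\ne j}a_{jl}w_l^2\Big),\qquad
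\dot\psi=-\psi+\rho\chi(w_0),\quad \rho>0 .
\end{equation}
\end{lem}
\begin{proof}
Translate $x$ so that a compact neighborhood $B^+$ of $B$ lies in the positive orthant. For an integer $n>0$, put $\tilde h=h+\nabla h\cdot X+2\pi n$. The system $\dot x=X$, $\dot\psi=-\psi+\tilde h(x)$ emulates the program, because $u=\psi-h(x)-2\pi n$ satisfies $\dot u=-u$.

Put $\rho=2\pi n/\chi(1/5)$, with $n$ so large that $\chi^{-1}(\tilde h/\rho)$ is defined on $B^+$. Approximate this function in $C^1(B^+)$ by a polynomial $W_0$, and approximate $X_j/(4x_j)$ by polynomials $P_j$. Then
\begin{equation}\label{poly}
\dot x_j=4x_jP_j(x),\qquad\dot\psi=-\psi+\rho\chi(W_0(x))
\end{equation}
emulates the program.

We build polynomials $W_{d+1},\dots,W_m$, positive on $B^+$, each of which is an affine function of $x$ and of the earlier squares $W_l^2$, $l>d$. If $f$ is such an affine function, we may append $c+f$ and $c-f$ for a large constant $c$. Both $f$ and $f^2$ are affine functions of the two new squares. By polarization we obtain products as well. After finitely many steps, $W_0$ and all $P_j$ are therefore affine functions of $W_{d+1}^2,\dots,W_m^2$.

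In all these affine expressions, replace $x_j$ by $w_j^2$ and $W_l^2$ by $w_l^2$. Call the results $\tilde P_j$ and $\tilde W_j$. Set $\dot w_j=2w_j\tilde P_j$ for $1\le j\le d$, and $\dot w_j=2\Lambda w_j(\tilde W_j-w_j)$ for the other $j$. This has the form \eqref{amp}. At the root $w_j=W_j(x)$, the fast Jacobian is triangular with diagonal entries $-2W_j<0$. The reduced system is \eqref{poly}, so Lemma~\ref{lem:ext} applies for large $\Lambda$.
\end{proof}

\subsection{A System of Resonant Modes}
Put $\omega_0=2$ and $\omega_j=100^j$ for $1\le j\le m$. Put $\omega_{jl}=\omega_j+2\omega_l$ whenever $a_{jl}\neq0$. Let $\Omega$ consist of these numbers together with $1$ and $3$. We call a real rational function \emph{admissible} if it has the form
\begin{equation}\label{G}
G(\lambda)=\frac{\lambda^2R(\lambda)\prod_{\omega\in\Omega}(\lambda^2+\omega^2)}{\prod_{l=1}^n(\lambda+\kappa_l)},\qquad G(\infty)=1 .
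\end{equation}
Here the $\kappa_l$ are distinct and positive, and the polynomial $R$ has simple roots in the open left half plane, none equal to any $-\kappa_l$. Note that $G''(0)>0$.

For complex variables $z_\omega$, $\omega\in\Omega$, write $z_{-\omega}=\bar z_\omega$. For $\omega\in\Omega\cup\{0\}$, define
\[
Q_\omega(z)=-\frac16\sum_{\alpha_1+\alpha_2+\alpha_3=\omega}G[i\omega,i\alpha_1,i\alpha_2,i\alpha_3]\,z_{\alpha_1}z_{\alpha_2}z_{\alpha_3},
\]
where the sum is over ordered triples in $\pm\Omega$.

\begin{lem}\label{lem:modes}
There are an admissible $G$, real numbers $\mu_\omega$ and $c_0>0$ such that the system
\begin{equation}\label{modes}
\dot z_\omega=\mu_\omega z_\omega+\frac{i\omega}{G'(i\omega)}Q_\omega(z),\qquad \dot\psi=-\psi-c_0Q_0(z)
\end{equation}
emulates the program with output $\psi$. The coordinate domain and the function $x$ are invariant under the rotations $z_\omega\mapsto e^{i\omega s}z_\omega$, $s\in\mathbb R$.
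\end{lem}
\begin{proof}
\emph{The coefficients.} Write $g_\omega=G'(i\omega)$, so that $g_{-\omega}=\bar g_\omega$. Since $G$ vanishes at every node, only repeated nodes contribute to a divided difference. The triples that contain $\omega$ contribute to $\dot z_\omega$ the term
\begin{equation}\label{kerr}
\Big(\sigma_\omega|z_\omega|^2+i\sum_{\alpha\in\Omega\setminus\{\omega\}}\frac{\omega|z_\alpha|^2}{\omega^2-\alpha^2}\Big)z_\omega,\qquad
\sigma_\omega=-\frac{G''(i\omega)}{8g_\omega}-\frac{i}{8\omega}.
\end{equation}
Any other contributing triple is a permutation of $(\alpha,\alpha,\alpha')$, where $(\omega,\alpha,-\alpha')$ is a nonconstant arithmetic progression in $\pm\Omega$. If $\alpha'\ne\alpha$, the contribution is
\[
\Gamma(\alpha,\alpha')z_\alpha^2z_{\alpha'},\qquad
\Gamma(\alpha,\alpha')=\frac{i\omega g_\alpha}{2(\alpha'^2-\alpha^2)g_\omega},\qquad\omega=2\alpha+\alpha' .
\]

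We list these progressions. A relation among four frequencies holds digit by digit in base $100$, so the ends of a progression have the same digit parities. The parity classes are $\{\pm1,\pm3\}$ and, for each $j\ge0$, the set of all $\pm\omega_j$ and $\pm\omega_{jl}$. In the latter class, the nonzero midpoints are, up to sign,
\[
\omega_l,\qquad\omega_j+\omega_l,\qquad\omega_l-\omega_{l'},\qquad\omega_j+\omega_l+\omega_{l'}\quad(l\ne l').
\]
Since $l,l'\ge1$, only the first lies in $\pm\Omega$. Up to sign and reversal, the progressions are therefore $(\omega_{jl},\omega_l,-\omega_j)$, $(1,2,3)$ and $(3,1,-1)$. Besides \eqref{kerr}, the cubic terms are
\begin{align*}
\text{in }\dot z_{\omega_j}:&\quad \textstyle\sum_l c_{jl}\,\bar z_{\omega_l}^2z_{\omega_{jl}},\qquad c_{jl}=\Gamma(-\omega_l,\omega_{jl})\neq0,\\
\text{in }\dot z_{\omega_{jl}}:&\quad \Gamma(\omega_l,\omega_j)\,z_{\omega_l}^2z_{\omega_j},\\
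\text{in }\dot z_1:&\quad \frac{ig_2}{10g_1}z_2^2\bar z_3+\frac{i\bar g_1}{16g_1}\bar z_1^2z_3,\\
\text{in }\dot z_3:&\quad -\frac{ig_2}{2g_3}z_2^2\bar z_1-\frac{g_1}{g_3}\Big(\sigma_1+\frac i4\Big)z_1^3 .
\end{align*}
The last coefficient comes from $G[3i,i,i,i]=(iG''(i)+g_1)/4$. The only $\alpha\in\Omega$ with $2\alpha\in\Omega$ is $1$, and $G[0,i,i,-2i]=-g_1/3$. Hence $Q_0=\frac13\re(g_1z_1^2\bar z_2)$. Thus \eqref{modes} depends on $G$ only through the numbers $g_\omega$ and $\sigma_\omega$.

\emph{Choice of the coefficients.} For the moment, treat these numbers as free. Put $c_0=30\Lambda\rho$ and
\[
(g_\omega,\sigma_\omega,\mu_\omega)=
\begin{cases}
(i,\ \hat\sigma_j,\ \hat\mu_j),&\omega=\omega_j,\\
(-1/(10\Lambda),\ -\Lambda,\ \Lambda),&\omega=1,\\
(-1/(10\Lambda),\ 0,\ -\Lambda),&\omega=3 .
\end{cases}
\]
For $\omega=\omega_{jl}$, take $\sigma_\omega=0$ and $\mu_\omega=-\Lambda$, and choose $g_\omega$ so that $\Gamma(\omega_l,\omega_j)=\Lambda a_{jl}/c_{jl}$. Use the coordinates
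\[
z_{\omega_j}=\sqrt{w_j}\,e^{i\varphi_j}\ (j\ge1),\quad z_2=\sqrt{w_0}\,e^{2i\varphi_0},\quad z_1=v_1e^{i\varphi_0},\quad z_3=v_3e^{3i\varphi_0},
\]
with $\re v_1>0$. The equations for $(w,\varphi,\psi)$ do not involve $\Lambda$. Up to terms independent of $\Lambda$, the others are
\begin{align*}
\dot z_{\omega_{jl}}&=\Lambda\big(-z_{\omega_{jl}}+(a_{jl}/c_{jl})z_{\omega_l}^2z_{\omega_j}\big),\\
\dot v_1&=\Lambda(v_1-|v_1|^2v_1+w_0\bar v_3),\qquad
\dot v_3=\Lambda(-v_3+v_1^3-5w_0\bar v_1).
\end{align*}
The last two equations have a real root with $v_1^2=(1-5w_0^2)/(1-w_0)$. At $w_0=1/5$ this root is $(1,0)$, and the Jacobians for the real and imaginary parts are
\[
\begin{pmatrix}-2&1/5\\2&-1\end{pmatrix},\qquad\begin{pmatrix}0&-1/5\\4&-1\end{pmatrix}.
\]
Both are Hurwitz, and they remain so for $w_0$ near $1/5$.

At the root of the fast system, the coupling term in $\dot z_{\omega_j}$ is $\sum_la_{jl}w_l^2z_{\omega_j}$, and $-c_0Q_0=\rho\chi(w_0)$. The imaginary sum in \eqref{kerr} affects only the phases. So the reduced system is \eqref{amp}, together with equations that give $\dot\varphi$ as a function of $w$. Apply Lemma~\ref{lem:ext} once to adjoin the torus of phases, and again to adjoin the fast variables. This gives emulation for large $\Lambda$.

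\emph{Choice of $G$.} It remains to approximate these values of $g_\omega\neq0$ and $\sigma_\omega$ with an admissible $G$. Consider
\[
G(\lambda)=\frac{\lambda^2\prod_\omega(\lambda^2+\omega^2)}{(\lambda+1)^{2|\Omega|+2}}\,E\Big(\frac1{\lambda+1}\Big).
\]
The requirements take the form $E=e^{A_\omega}$ and $E'/E=B_\omega$ at the distinct nonreal points $1/(1+i\omega)$. For an integer $k$, let $q_k$ be the real Hermite interpolation polynomial with $q_k(0)=0$ and with
\[
q_k=e^{A_\omega/k}-1,\qquad q_k'=B_\omega e^{A_\omega/k}/k
\]
at these points. Then $E=(1+q_k)^k$ meets the requirements. The degree of $q_k$ is bounded and its coefficients are $O(1/k)$. For large $k$, $E$ therefore has no zero in the closed unit disc, which contains $1/(\lambda+1)$ whenever $\re\lambda\ge0$. Thus $G$ has the form \eqref{G}, with all $\kappa_l=1$ and all roots of $R$ in the open left half plane. An arbitrarily small perturbation of $R$ and of the $\kappa_l$ makes it admissible.
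\end{proof}

\subsection{A Star of Phase Oscillators}
Consider a hub with phase $\Psi$ and $2n$ leaves with phases $\vartheta_l^\pm=\Psi+\phi_l\pm\xi_l$. In the fast time $\tau=t/\delta^2$, let
\begin{equation}\label{star}
\frac{d\Psi}{d\tau}=\sum_{l,\pm}\frac{b_l}2\sin(\vartheta_l^\pm-\Psi),\qquad
\frac{d\vartheta_l^\pm}{d\tau}=\kappa_l\sin(\Psi-\vartheta_l^\pm).
\end{equation}
With $A=-\operatorname{diag}(\kappa)-\mathbf 1b^T$ and componentwise products, this gives
\begin{equation}\label{star2}
\frac{d\phi}{d\tau}=A(\cos\xi\,\sin\phi),\qquad \frac{d\xi_l}{d\tau}=-\kappa_l\cos\phi_l\sin\xi_l .
\end{equation}

We choose $b$ as follows. Let $G_\delta$ be obtained from the function $G$ of Lemma~\ref{lem:modes} by moving the zeros $\pm i\omega$ to $\lambda_{\pm\omega}=\pm i\omega+\delta^2\mu_\omega$, and the double zero at $0$ to $-\delta^2$ and $-c_1\delta$. Here $c_1=2/(c_0G''(0))$. Define $b_l$ by
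\[
G_\delta(\lambda)=1+\sum_l\frac{b_l}{\lambda+\kappa_l}.
\]
The $b_l$ are real and have nonzero limits as $\delta\to0$. The output of the star is
\[
H=-\frac1{G_\delta(0)}\sum_l\frac{b_l\phi_l}{\kappa_l},
\]
so that $\Psi-H$ is conserved.

\begin{lem}\label{lem:star}
For all small $\delta$ with $\delta^{-2}\in2\pi\mathbb Z$, system \eqref{star2}, in the time $t$, emulates the program. Along solutions from its trap, $\phi$ and $\xi$ are $O(\delta)$.
\end{lem}
\begin{proof}
Each zero $\lambda$ of $G_\delta$ is an eigenvalue of $A$, with right eigenvector $e_\lambda=(1/(\lambda+\kappa_l))_l$ and left eigenvector $(b_l/(\lambda+\kappa_l))_l$. The product of these two vectors is $-G_\delta'(\lambda)$. There are $n$ simple zeros, so we may write $\phi=\sum_\lambda Z_\lambda e_\lambda$. Then
\begin{equation}\label{modal}
\frac{dZ_\lambda}{d\tau}=\lambda Z_\lambda+\frac{\lambda\delta^3}{G_\delta'(\lambda)}\mathcal N_\lambda,\qquad
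\mathcal N_\lambda=\delta^{-3}\sum_lb_l\frac{\phi_l-\cos\xi_l\sin\phi_l}{\lambda+\kappa_l},\qquad H=-\sum_\lambda\frac{Z_\lambda}\lambda .
\end{equation}
Put $Z_{\lambda_\omega}=\delta z_\omega$ and $Z_{-\delta^2}=\delta^2\psi$. Put $Z_\lambda=\delta^2\zeta_\lambda$ for the remaining zeros, and $\xi=\delta^2\hat\xi$. Below, $O(\delta)$ is meant in $C^1$ on bounded sets of these variables.

We have $H=\psi+O(\delta)$ and $\phi_l/\delta=\sum_{\alpha\in\pm\Omega}z_\alpha/(i\alpha+\kappa_l)+O(\delta)$. The third divided difference of $1/(\lambda+\kappa)$ is $-1/\prod_j(\lambda_j+\kappa)$. So, if the zero $\lambda$ tends to $\lambda^0$ as $\delta\to0$,
\[
\mathcal N_\lambda=-\frac16\sum_{\alpha_1,\alpha_2,\alpha_3\in\pm\Omega}G[\lambda^0,i\alpha_1,i\alpha_2,i\alpha_3]z_{\alpha_1}z_{\alpha_2}z_{\alpha_3}+O(\delta).
\]
Also $\delta/G_\delta'(-\delta^2)=c_0+O(\delta)$ and $\delta/G_\delta'(-c_1\delta)=-c_0+O(\delta)$. In the time $t$, \eqref{modal} becomes
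\begin{gather*}
\dot z_\omega=(i\omega\delta^{-2}+\mu_\omega)z_\omega+\frac{i\omega}{g_\omega}\mathcal N_{\lambda_\omega}+O(\delta),\qquad
\dot\psi=-\psi-c_0\mathcal N_{-\delta^2}+O(\delta),\\
\dot\zeta_\lambda=\lambda\delta^{-2}\big(\zeta_\lambda+f_\lambda(z)+O(\delta)\big).
\end{gather*}
Here $f_\lambda$ is a fixed cubic polynomial for $\lambda=-c_1\delta$, and is zero for the roots of $R$. For these $\lambda$, the ratio $|\lambda|/|\re\lambda|$ is bounded and $\delta^{-2}\re\lambda\to-\infty$. Finally,
\begin{equation}\label{xi}
\tan\frac{\xi_l(t)}2=\tan\frac{\xi_l(0)}2\,\exp\Big(-\delta^{-2}\kappa_l\int_0^t\cos\phi_l\Big).
\end{equation}

Take a ball in $(z,\psi)$ whose interior contains all solutions of \eqref{modes} from its trap. Let $U'=\{|\zeta_\lambda|\le r,\ |\hat\xi_l|\le1\}$, where $r$ exceeds the maximum of $|f_\lambda|$ on that ball. While $(z,\psi)$ is in the ball, the vector field points strictly into $U'$ for small $\delta$.

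In the variables $\tilde z_\omega=e^{-i\omega t/\delta^2}z_\omega$, the equations for $(\tilde z,\psi)$ are $2\pi$-periodic in $t/\delta^2$, up to $O(\delta)$. Their average is exactly \eqref{modes}. By averaging, $(\tilde z,\psi)$ stays in the ball and converges on $[0,1]$ to the solution of \eqref{modes}. Since $x$ and the coordinate domain are rotation invariant and $\tilde z(1)=z(1)$, condition (a) of Lemma~\ref{lem:ext} holds.

For (b), let $M(t)$ be the largest size of the full variation on $[0,t]$. Variation of constants gives
\[
|d\zeta_\lambda(t)|\le e^{t\re\lambda/\delta^2}|d\zeta_\lambda(0)|+C\sup_{[0,t]}|dz|+C\delta M(t).
\]
Since $d(\cos\phi_l)=O(\delta^2)M$, formula \eqref{xi} gives $|d\hat\xi_l(t)|\le Ce^{-\kappa_lt/(2\delta^2)}(M(0)+\int_0^tM)$. The time derivatives of $d\tilde z$ and $d\psi$ are $O(M)$. By Gronwall's inequality, $M(1)\le CM(0)$ uniformly in $\delta$. Averaging therefore applies to the variational equation for $(d\tilde z,d\psi)$ as well, which proves the first part of (b). The two bounds above, taken at $t=1$, prove the second part.
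\end{proof}

The leaves with $b_l<0$ will become contrarians. If all true headings are to start close together, these leaves must start near $\Psi+\pi$.

\begin{lem}\label{lem:entry}
Let $x_0\in\intr B$. For small $\delta$ as above, there are a time $t_1\in(0,\eps)$ and a solution of \eqref{star} with the following properties. At $t=0$, $\vartheta_l^\pm$ is within $\eps$ of $\Psi$ if $b_l>0$, and within $\eps$ of $\Psi+\pi$ if $b_l<0$. At $t=t_1$, the state is in the interior of the trap, $x=x_0$, and $|\Psi(t_1)-\Psi(0)|<\eps$.
\end{lem}
\begin{proof}
We work in the time $\tau$ and put $\tau_1=\delta^{-1/2}$. Let $\Pi'$ be the spectral projection of $A$ for the roots of $R$, and let $\Pi=I-\Pi'$. As $\delta\to0$, the matrix $A$ converges and only two eigenvalues merge. Hence, uniformly in $\delta$,
\[
\|e^{A\tau}\Pi\|\le C(1+|\tau|)\quad(|\tau|\le\tau_1),\qquad\|e^{A\tau}\Pi'\|\le Ce^{-\tau/C}\quad(\tau\ge0).
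\]
Choose an interior point $(z,\psi)$ of the trap of \eqref{modes} with $x=x_0$. Let $\phi^*$ correspond to this point and to $\zeta=0$. Then $|e^{A(\tau-\tau_1)}\phi^*|\le C_1\delta$ on $[0,\tau_1]$.

Fix a small $\xi_*>0$. Given a continuous $\phi$ on $[0,\tau_1]$ with $|\phi|\le2C_1\delta$, solve the second equation of \eqref{star2} with $\xi_l(0)=\xi_*$ if $b_l<0$, and $\xi_l(0)=0$ otherwise. Then $f=A(\cos\xi\sin\phi-\phi)$ satisfies $|f(\tau)|\le C(\delta\xi_*^2e^{-\tau/C}+\delta^3)$. Map $\phi$ to the function
\[
e^{A(\tau-\tau_1)}\phi^*-\int_\tau^{\tau_1}e^{A(\tau-s)}\Pi f(s)\,ds+\int_0^\tau e^{A(\tau-s)}\Pi'f(s)\,ds .
\]
The integrals are $O(\delta\xi_*^2+\delta^2)$. For $\xi_*$ small independently of $\delta$, this continuous compact map preserves the ball $|\phi|\le2C_1\delta$. By Schauder's theorem it has a fixed point, which solves \eqref{star2}. At $\tau_1$ we have $\Pi\phi=\phi^*$, $\Pi'\phi=O(\delta^3)$ and $\xi=o(\delta^2)$. This state is interior to the trap and has $x=x_0$.

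Now continue the solution backward. When $\phi\equiv0$, each nonzero $\xi_l$ tends to $\pi$ as $\tau\to-\infty$. Fix $\tau_0$ such that these $\xi_l(-\tau_0)$ are within $\eps/2$ of $\pi$. Our solution has $\phi=O(\delta)$ on $[-\tau_0,0]$, so for small $\delta$ it has the required form at $-\tau_0$. Take this instant as $t=0$. Then $t_1=\delta^2(\tau_0+\tau_1)\to0$. Since $d\Psi/d\tau=O(\delta)$, the hub turns by $O(\delta^{1/2})$.
\end{proof}

\subsection{All-to-All Communication Topology}
We first construct a \emph{core} of $N_0$ agents, with order parameter $p$. To allow for any number of further agents, we treat the family
\begin{equation}\label{core}
\dot\theta_k=-K_k\im(p^\beta e^{-i\theta_k}),\qquad p^\beta=\beta p+(1-\beta)p/|p|,\qquad0\le\beta\le1 .
\end{equation}
From now on, states are taken modulo a common rotation and the output is the function $H$ in \eqref{output}.

\begin{lem}\label{lem:core}
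Let $x_0\in\intr B$, and let $\mathcal I$ contain the arc $(\Psi_0-\eps,\Psi_0+\eps)$. There are $N_0$, a closed ball $\mathcal K$ of gains with center $K^*$, a nonempty open set $\mathcal O\subset\mathcal I^{N_0}$, and $t_1\in(0,\eps)$ such that the following hold for all $\beta\in[0,1]$.
\begin{itemize}
\item[(i)] System \eqref{core}, with $K\in\mathcal K$ included in the state, emulates the program. The coordinates, trap and norm do not depend on $\beta$.
\item[(ii)] Agent $1$ is a conformist, there are fewer than $\eps N_0$ contrarians, and $|\vartheta_k-\vartheta_1|<\eps$ along solutions from the trap.
\item[(iii)] Solutions from $\mathcal O$ have $p\ne0$. At time $t_1$ they are interior to the trap, with $|x-x_0|<\eps$ and $|\theta_1-\Psi_0|<\eps$.
\end{itemize}
\end{lem}
\begin{proof}
Fix a small $\delta$, and absorb the factor $\delta^{-2}$ into $\kappa_l$ and $b_l$. After a small perturbation, $b_l=2s_ln_l/q$ with signs $s_l$ and positive integers $n_l,q$. Replace each of the leaves $l^+,l^-$ by a cluster of $n_l$ agents with gain $-s_l\kappa_l$. Replace the hub by a cluster of $n_0$ agents, including agent $1$, with gain $-n_0/q$.

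The states in which each cluster has a common heading form an invariant set. On this set,
\[
N_0p=n_0e^{i\Psi}+\sum_{l,\pm}s_ln_le^{i\vartheta_l^\pm},\qquad
\dot\Psi=\frac{n_0|p^\beta|}{N_0|p|}\sum_{l,\pm}\frac{b_l}2\sin(\vartheta_l^\pm-\Psi),\qquad
\dot\vartheta_l^\pm=\kappa_l\im(p^\beta e^{-i\vartheta_l^\pm}).
\]
As $n_0\to\infty$, these equations converge in $C^1$ to the star, uniformly in $\beta$. Also $\sum_k1/K_k=-q(1+\sum_lb_l/\kappa_l)\ne0$, and \eqref{output} is exactly the output of the star. Fix $n_0$ large.

Next choose a representative $k'$ in each cluster, and put $u_k'=(\vartheta_k-\vartheta_{k'})/\nu$ for its other members. As $\nu\to0$, system \eqref{core} converges in $C^1$ to the clustered system together with
\[
\dot u_k'=-|K_k|\,|p^\beta|\cos(\arg p-\vartheta_{k'})\,u_k' .
\]
The cosine is positive along solutions from the trap. Thus Lemma~\ref{lem:ext} applies, uniformly for $\beta$ in the compact interval $[0,1]$. Adjoining the gains gives (i) and (ii).

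Finally, rotate the solution of Lemma~\ref{lem:entry} so that $\Psi(0)=\Psi_0$. Since $\theta_k=\vartheta_k+\pi$ for contrarians, all its initial headings lie in $\mathcal I$. Each perturbation above can be taken small enough to preserve the open conditions in (iii) for this initial state. Take $\mathcal O$ to be a small neighborhood of it.
\end{proof}

\begin{lem}\label{lem:full}
Let $N>N_0$ and $\beta=N_0/N$. Suppose that the initial headings are regular and that the first $N_0$ of them form a point of $\mathcal O$. Give these agents gains $K\in\mathcal K$, and give all other agents the gain $-\Lambda$. For large $\Lambda$, system \eqref{model} emulates the program, and its solution satisfies Lemma~\ref{lem:core}(iii). Along solutions from the trap,
\begin{equation}\label{aligned}
\vartheta_k=\theta_c+h(x)+O(\eps)\quad(1\le k\le N),\qquad p_\theta=e^{i(\theta_c+h(x))}+O(\eps),
\end{equation}
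with absolute constants. At each $t>0$, the solution and its derivatives in $K$ converge, as $\Lambda\to\infty$, to those of \eqref{core} with the other agents placed at $\arg p$.
\end{lem}
\begin{proof}
The fast system is \eqref{frozen} with $S=N_0p$. At its root $\theta_f\equiv\arg S$, the Jacobian $\mathbf 1\mathbf 1^T-(|S|+N-N_0)I$ is negative definite. At that root $p_\theta=p^\beta$, so the reduced system is \eqref{core}. The new agents have weights $O(1/\Lambda)$ in \eqref{output}. Hence Tikhonov's theorem and Lemma~\ref{lem:ext} give emulation. Then \eqref{aligned} follows from (E2) and Lemma~\ref{lem:core}(ii).

By regularity, the new agents come within any given distance of $\arg S$ in a time $O(1/\Lambda)$. During this time the core moves by $O(1/\Lambda)$, and the derivatives in $K$ remain $O(1/\Lambda)$. Tikhonov's theorem then gives the remaining claims.
\end{proof}

\begin{remark}\label{rem:dense}
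A nonempty open subset of $\mathcal I^{N_0}$ contains a product of arcs of some length $a>0$. If the initial headings are $\eta$-dense in $\mathcal I$ with $\eta<a/(N_0+1)$, each of these arcs contains more than $N_0$ headings. We can then select $N_0$ distinct agents whose headings form a point of that subset.
\end{remark}

\section{Reachable Velocity Directions}
We can now replace the constant direction of \cite{JG} by a time-varying one.

\begin{thm}\label{thm:heading}
Let $(X,B,h)$ be a program, let $x_0\in\intr B$, let $\mathcal I$ be an open arc containing $h(x_0)$, and let $\eps>0$. There are $\eta>0$, $t_1\in(0,\eps)$ and an integer $M$ with the following property. For every $N$ and all regular initial headings that are $\eta$-dense in $\mathcal I$, there is a nonempty open set of gains in $\mathbb R^N$, with exactly $M<\eps N$ contrarians, for which the solution of \eqref{model} satisfies
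\[
|\vartheta_k(t_1+t)-h(x(t))|<\eps\qquad\text{for all }k\text{ and all }t\ge0 .
\]
Here $x(t)$ is an $\eps$-solution, depending on the gains, with $|x(0)-x_0|<\eps$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:core} with $\Psi_0=h(x_0)$ and a smaller tolerance $\eps'$. Select the core by Remark~\ref{rem:dense}, and apply Lemma~\ref{lem:full}. Let $x(t)$ be the $x$-coordinate of the state at time $t_1+t$. It is an $\eps'$-solution.

At time $t_1$ we have $\theta_1=h(x_0)+O(\eps')$ and $x=x_0+O(\eps')$. By \eqref{aligned}, the constant $\theta_c$ is $O(\eps')$ modulo $2\pi$. Using \eqref{aligned} at later times proves the estimate when $\eps'$ is small. Conditions (E1) and (E2), the alignment of the agents, and the entry into the trap all persist under small changes of the $N$ gains.
\end{proof}

\begin{cor}
Let $\gamma$ be a closed rectifiable curve of length $L$, parametrized periodically by arc length. Let $\mathcal I$ be an open arc and $\eps>0$. For regular initial headings that are sufficiently dense in $\mathcal I$, there is a nonempty open set of gains with the following property. For every $t\ge\eps$ there is $s_0$ such that
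\[
|r_c(t+s)-r_c(t)-\gamma(s_0+s)+\gamma(s_0)|<\eps\qquad(0\le s\le L).
\]
\end{cor}
\begin{proof}
Choose a smooth real $L$-periodic function $f$ with $f(0)\in\mathcal I$ and $\int_0^L|e^{if}-\dot\gamma|<\eps/2$. On the annulus $\frac12\le|x|\le2$ in $\mathbb C$, use the program
\[
\dot x=(1-|x|^2+2\pi i/L)x,\qquad h(x)=f(L\arg x/2\pi),\qquad x_0=1 .
\]
On any window of length $L$, an $\eps'$-solution is within $O(\eps')$ of a true solution. Apply Theorem~\ref{thm:heading} with a small $\eps'$ and integrate $\dot r_c=p_\theta$.
\end{proof}

\section{Reachable Paths of the Centroid}
In the last corollary, the position errors may accumulate from lap to lap. To remove this drift and to follow arbitrary paths, we let the agents emulate a chaotic program and use one gain to select its orbit.

Fix $0<\bar v<1$ and put $\varrho=(1-\bar v)/4$. Let $\mathcal M$ be the mapping torus of the automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ of $\mathbb T^2$, with its suspension flow. It has a global frame $e^+,e^0,e^-$, which we declare orthonormal. The time-$t$ map multiplies these vectors by $\lambda_+^t$, $1$ and $\lambda_+^{-t}$, where $\lambda_+=(3+\sqrt5)/2>2$.

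Since $\mathcal M$ is parallelizable, it embeds in some $\mathbb R^d$ with a tubular neighborhood $B=\mathcal M\times\text{disc}$. Let $X$ generate the suspension flow on the first factor and a linear radial contraction on the second. Choose finitely many periodic orbits in $\mathcal M$, and a smooth $h$ on $\mathcal M$ that is constant on each of them. We arrange that every unit complex number is within $\varrho$ of one of the corresponding values of $e^{ih}$. Extend $h$ independently of the disc coordinate.

Consider any system that emulates this program. Let $\ell(dy)$ be the $e^+$-component of $dx$. Let $\|dy\|_c$ be the sum of $\|du\|$ and the sizes of the other components of $dx$. By (E2) and (E3),
\[
|\ell(dy(1))-\lambda_+\ell(dy(0))|\le C\eps\|dy(0)\|,\qquad
\|dy(1)\|_c\le\|dy(0)\|_c+C\eps\|dy(0)\|,
\]
where $C$ depends only on the program. For small $\eps$, the cone $\mathcal C=\{\|dy\|_c\le\sqrt\eps\,|\ell(dy)|\}$ therefore has two properties.
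\begin{itemize}
\item[(C1)] The time-one map preserves $\mathcal C$ and at least doubles $|\ell|$ on it.
\item[(C2)] If $dy(0)\notin\intr\mathcal C$, then $\|dy(1)\|_c\le\frac32\|dy(0)\|_c$.
\end{itemize}
We measure a curve with nonzero tangent in $\mathcal C$ by its length $\int|\ell|$. A \emph{unit curve} is such a curve in the trap with length $1$.

\begin{lem}\label{lem:steer}
There is an integer $L$ such that the following holds for the systems of Lemma~\ref{lem:full} when $\eps$ is small. For each unit curve and each unit complex number $e$, there is a subcurve whose image at time $L$ is a unit curve, and all of whose points satisfy
\[
\Big|\int_0^Lp_\theta e^{-i\theta_c}\,dt-Le\Big|\le2\varrho L .
\]
The integer $L$ and the bound on $\eps$ depend only on the program and $\varrho$.
\end{lem}
\begin{proof}
Choose one of the periodic orbits on which $|e^{ih}-e|\le\varrho$. It meets every torus fiber of $\mathcal M$, and the stable lines in the fibers have irrational slope. By compactness, every integral segment of $e^+$ of length $1$ contains a point $x'$ that lies on a stable segment of bounded length through a point of this orbit. The orbit of $x'$ approaches the periodic orbit exponentially. Hence $\int_0^Le^{ih(\Phi_tx')}dt$ is within $\varrho L+C$ of $Le$, with $C$ independent of $L$.

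The projection of a unit curve to $\mathcal M$ is within $O(\sqrt\eps)$ of such an integral segment. So the curve has a point whose projected solution stays within $C_L\sqrt\eps$ of $\Phi_tx'$ on $[0,L]$. By (C1), some subcurve through this point has a unit curve as its image at time $L$. Its image at an integer time $j\le L$ has length at most $2^{j-L}$. By (E2), the projected solutions from this subcurve differ by at most $C(2^{j-L}+\eps)$ on $[j,j+1]$.

Summing over $j$ and using \eqref{aligned}, we bound the quantity in the lemma by $\varrho L+C'+C_L'\sqrt\eps$, with $C'$ independent of $L$. Take $L$ large, and then $\eps$ small.
\end{proof}

Fix an open arc $\mathcal I$ and a small $\eps$ as above. Apply Lemma~\ref{lem:core} with any $x_0$, and with $\Psi_0$ the midpoint of $\mathcal I$.

\begin{lem}\label{lem:sens}
For each $\beta\in[0,1]$, there are a point of $\mathcal O$, an index $k$ and an integer $n\ge0$ such that the solution of \eqref{core} from this point satisfies $\partial y(t_1+n)/\partial K_k\in\intr\mathcal C$ at $K=K^*$.
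\end{lem}
\begin{proof}
Call a tangent vector $(d\theta,dK)$ at a point of $\mathcal O\times\{K^*\}$ \emph{slow} if the resulting variation $dy(t)$ is $O((3/2)^t)$. The slow vectors at each point form a linear subspace, and the linearized flow preserves slowness. By (C2), a vector that is not slow enters $\intr\mathcal C$ at some time $t_1+n$.

Suppose that the lemma fails. Then, with $\mathbf e_k$ the $k$th unit vector, $(0,\mathbf e_k)$ is slow at every point of $\mathcal O$ for every $k$. Choose $\theta\in\mathcal O$ at which all the numbers $f_k=-\im(p^\beta e^{-i\theta_k})$ are nonzero. For small $s>0$, the flow carries the vector $(0,\mathbf e_k)$ at $\theta(-s)\in\mathcal O$ to the vector $(sf_k\mathbf e_k+O(s^2),\mathbf e_k)$ at $\theta$. Subtract $(0,\mathbf e_k)$, divide by $s$, and let $s\to0$. It follows that $(\mathbf e_k,0)$ is slow for every $k$.

However, some vector with $dK=0$ is carried at time $t_1$ to the vector with $dx=e^+$ and $du=0$. By (C1) it grows at least like $2^n$, which is a contradiction.
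\end{proof}

\begin{thm}\label{thm:path}
Let $0<\bar v<1$ and let $\mathcal I$ be an open arc. There are $\eta>0$ and an integer $M$ with the following property. Take any $N$, any initial positions, and any regular initial headings that are $\eta$-dense in $\mathcal I$. Then, for every $\bar v$-Lipschitz path $\gamma:[0,\infty)\to\mathbb C$ with $\gamma(0)=r_c(0)$ and every $\Delta>0$, there are constant gains, with exactly $M$ contrarians, for which
\[
|r_c(t)-\gamma(t)|\le\Delta\qquad\text{for all }t\ge0 .
\]
The gains have the form $\lambda(K^\circ+s\mathbf e_k)$, where only the scalars $\lambda>0$ and $s\in[-1,1]$ depend on $\gamma$ and $\Delta$.
\end{thm}
\begin{proof}
\emph{The family of gains.} The conclusion of Lemma~\ref{lem:sens} is open in $\beta$ and in the initial point. So finitely many open subsets of $\mathcal O$ serve all $\beta\in[0,1]$. Choose $\eta$ by Remark~\ref{rem:dense} for all these subsets. Given the initial headings, select a core in the subset that serves $\beta=N_0/N$.

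By Lemma~\ref{lem:full}, for large $\Lambda$ we obtain $K^\circ\in\mathbb R^N$ such that $\partial y(t_1+n)/\partial K_k\in\intr\mathcal C$ for system \eqref{model}. Write $y(t;s)$ for the solution with gains $K^\circ+s\mathbf e_k$. On a small interval of $s$, the curve $s\mapsto y(t_1+n;s)$ has nonzero tangent in $\mathcal C$, and the smooth function $\theta_c(s)$ varies by less than $\varrho$. By (C1), there are a closed subinterval $J_0\subset[-1,1]$ and a time $T_0\in t_1+\mathbb N$ such that $y(T_0;J_0)$ is a unit curve.

\emph{A distortion bound.} Suppose that $J\subset J_0$ is an interval and that $y(T_0+n;J)$ is a unit curve. For $0\le j\le n$, the curve $y(T_0+j;J)$ has length at most $2^{j-n}$. On $\mathcal C$, the quantity $|\ell|$ controls every component of the tangent, including the gain. Hence $|J|\le C2^{-n}$. Now $p_\theta$ is $e^{i\theta_c(s)}$ times a smooth function of $y$. So, at each time in $[T_0+j,T_0+j+1]$, it varies by at most $C2^{j-n}$ over $J$. Integration gives a constant $C_*$, independent of $n$ and $J$, such that
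\begin{equation}\label{dist}
|r_c(T_0+n;s)-r_c(T_0+n;s')|\le C_*\qquad(s,s'\in J).
\end{equation}

\emph{Tracking with bounded error.} Fix a multiple $L'$ of $L$ with $\varrho L'\ge C_*$, and put $T_n=T_0+nL'$. We construct nested closed intervals $J_n$ such that $y(T_n;J_n)$ is a unit curve. Given $J_n$, pick $s_n\in J_n$ and put
\[
E_n=r_c(T_n;s_n)-\gamma(T_n),\qquad e=-E_n/|E_n|,
\]
with $e=1$ if $E_n=0$. Apply Lemma~\ref{lem:steer} $L'/L$ times in succession, each time with the direction $e\,e^{-i\theta_c(s_n)}$. This gives $J_{n+1}\subset J_n$ such that
\[
|r_c(T_{n+1};s)-r_c(T_n;s)-L'e|\le3\varrho L'\qquad(s\in J_{n+1}).
\]
By \eqref{dist}, the speed bound on $\gamma$, and $4\varrho+\bar v=1$,
\[
|E_{n+1}|\le\big||E_n|-L'\big|+C_*+3\varrho L'+\bar vL'\le\big||E_n|-L'\big|+L'\le\max(|E_n|,2L').
\]
Since $|E_0|\le2T_0$, the errors $E_n$ are bounded independently of $\gamma$. Take $s\in\bigcap_nJ_n$. Using \eqref{dist} at the times $T_n$, and the speed bounds between these times, we obtain
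\begin{equation}\label{bounded}
\sup_{t\ge0}|r_c(t;s)-\gamma(t)|\le C^*:=2T_0+4L'+C_* .
\end{equation}

\emph{Scaling.} Multiplying all gains by $\lambda$ replaces $\theta(t)$ by $\theta(\lambda t)$. It therefore replaces $r_c(t)-r_c(0)$ by $(r_c(\lambda t)-r_c(0))/\lambda$. Apply \eqref{bounded} to the $\bar v$-Lipschitz path $\gamma(0)+\lambda(\gamma(t/\lambda)-\gamma(0))$, and then multiply the gains by $\lambda$. The distance from $\gamma$ is at most $C^*/\lambda$. Take $\lambda=C^*/\Delta$.
\end{proof}

\begin{remark}
Unlike Theorem~\ref{thm:heading}, this theorem cannot provide an open set of gains for every path. There are uncountably many rays that diverge from one another, while $\mathbb R^N$ contains no uncountable family of disjoint open sets. Note also that the theorem concerns the centroid. The agents need not stay close to it, since the contrarians fly against the group.
\end{remark}

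\section{Bounded Control Input}
A small tolerance in Theorem~\ref{thm:path} requires large gains. Under a limit on the turn rate, the error still stays bounded for all time, and its order in that limit is optimal.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:path}, there is a constant $C$, depending on $\bar v$, $\mathcal I$ and the initial headings, with the following property. For every $u_{\max}>0$, each path in that theorem can be followed within $C/u_{\max}$ for all $t\ge0$, using constant gains for which $|\dot\theta_k|\le u_{\max}$ for all $k$. For some such path, every control with $|\dot\theta_k|\le u_{\max}$ has an error of at least $\bar v^2/(4u_{\max})$.
\end{cor}
\begin{proof}
We have $|\dot\theta_k|\le|K_k|$. In the scaling step, take $\lambda=u_{\max}/(1+\max_j|K_j^\circ|)$. The error is then at most $C^*/\lambda$.

For the lower bound, put $T=\bar v/u_{\max}$. Let $\gamma$ move along a line at speed $\bar v$ and reverse at time $T$. Its second difference at the times $0,T,2T$ has modulus $2\bar vT$. Since $|\ddot r_c|\le u_{\max}$, the second difference of $r_c$ has modulus at most $u_{\max}T^2$. So four times the largest error is at least $2\bar vT-u_{\max}T^2=\bar v^2/u_{\max}$.
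\end{proof}

\section{Conclusions}
Under all-to-all Kuramoto steering, and from regular initial headings that are sufficiently dense in an arc, constant gains determine much more than a final direction. On an open set of gains, the heading emulates any prescribed program whose output starts in the arc. With one gain tuned exactly and a common scale factor, the centroid follows any path of speed at most $\bar v<1$, to any accuracy and for all time. The construction uses several widely separated time scales and gives no practical bound on the number of agents. The smallest group for which Theorem~\ref{thm:path} holds, and the corresponding statements under limited communication, remain open.

\end{document}
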